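\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Who Wins an Execution Auction?]{Who Wins an Execution Auction?\\ A Counterexample, and a Short Proof under Likelihood Ratio Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the main theorem of Pai and Resnick (2024) is false as stated, and give a short proof of a corrected version. In their model, two builders with independent values on $[0,1]$, continuous densities and non-decreasing hazard rates bid in advance for a proposal right that the winner may resell. The theorem asserts that a builder who dominates in the hazard rate order always wins. We show that the winner is the builder whose monopoly resale creates the smaller deadweight loss. If the two distributions are distinct and ordered by likelihood ratio, this is the stronger builder, whose loss is the integral of a smaller function over a smaller set. Under hazard rate dominance alone, even when strict, it can be the weaker builder.
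\end{abstract}

\maketitle

\section{Introduction}

Under Attester-Proposer Separation, Ethereum would sell the right to propose a block before the block's slot arrives. In an Execution Auction, builders therefore bid without knowing what the block will be worth to them. The winner later learns its value, and either builds the block or resells the right at a markup.

\citet{PR} model this as a two-period game between two builders. Their Theorem~1 says that the equilibrium is unique and that the ex-ante stronger builder always wins, where strength is measured by the hazard rate order. That statement cannot be proved at full strength, because its second half is false. This note establishes the following in its place.

\begin{theorem*}[Informal]
In the two-builder model of Pai and Resnick, the equilibrium is unique, and the Execution Auction goes to the builder whose resale wastes less surplus. If the builders' distributions are distinct and ordered by likelihood ratio, the stronger builder wins. If they are ordered only by hazard rate, the stronger builder can lose.
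\end{theorem*}

The argument is brief. A builder bids its payoff from winning less its payoff from losing. Resale payments are transfers between the builders, so the difference between their bids is a difference in total surplus. Surplus is lost only when the buyer has the higher value and still refuses the owner's price. Let the owner's value be $x$ and the buyer's be $y>x$. Two things make this configuration more costly when the buyer is the stronger builder:
\begin{enumerate}
\item \emph{The stronger builder is quoted a higher price}, so more pairs $(x,y)$ end in refusal. Hazard rate dominance is enough for this.
\item \emph{The stronger builder is more likely to hold the higher of the two values}, so each such pair carries more weight. This is the definition of likelihood ratio dominance, and it does not follow from hazard rate dominance.
\end{enumerate}

The closest earlier argument is the appendix of \citet{PR}; we know of no other proof or correction of their theorem. The ideas of cancelling the payments, ordering the two resale prices and reflecting in the diagonal all appear there. They lead to a signed integral, which is split into cases using three auxiliary functions, and one piece is incorrectly set to zero (see Section~\ref{sec:examples}). Measuring surplus as a shortfall from the efficient allocation makes both integrands non-negative, so the auxiliary functions and the cases are not needed.

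The other ingredients are standard. Bids that net out the payoff from losing are familiar from auctions with externalities \citep{JM}. \citet{Sam} studies how take-it-or-leave-it offers respond to a stronger opponent, and \citet{SW} study how ownership affects the efficiency of bargaining. Exchanging two values is the usual way to apply the likelihood ratio order \citep[see][]{SS}.\footnote{For related work on selling ordering rights in advance, see \citet{BCS}, who model Execution Tickets with risk aversion and capital costs, and \citet{OMST}, who study resale empirically in Arbitrum's Timeboost auction.}

Section~\ref{sec:implications} takes stock of what remains of the case for centralization.

\section{Model}\label{sec:model}

The game and the solution concept are those of \citet{PR}.

\subsection*{Players} There are two builders and any number of non-builders. We write $i$ for either builder and $j$ for the other.

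\subsection*{Timing}
\begin{enumerate}
\item In Period 1, the right to propose is sold by second-price auction.
\item In Period 2, the builders privately learn their values, and the owner of the right uses it or resells it.
\end{enumerate}

\subsection*{Information and Payoffs} Players are risk neutral, with quasilinear payoffs and no discounting. Proposing is worth $0$ to a non-builder and $v_i$ to Builder $i$. Throughout, we make the following \emph{maintained assumptions}: $v_1,v_2$ are independent, and $v_i$ has a commonly known distribution $F_i$ with support $[0,1]$, continuous density $f_i$, and non-decreasing hazard rate $h_i=f_i/(1-F_i)$. They imply that $f_i>0$ on $(0,1)$, since $h_i(v)=0$ would force $F_i(v)=0$.

We consider two senses in which Builder 1 may be stronger:
\begin{itemize}
\item[(HR)] $F_1\neq F_2$, and $h_1\le h_2$ on $[0,1)$.
\item[(LR)] $F_1\neq F_2$, and $f_1/f_2$ is non-decreasing on $(0,1)$.
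\end{itemize}
Pai and Resnick assume (HR). Condition (LR) is more demanding. Identical builders tie, so both conditions exclude them.

\subsection*{Strategies and Solution Concept} A builder who owns the right faces a single buyer, for whom the optimal auction is a posted price \citep{Mye}. It posts the profit-maximizing price. A non-builder resells by second-price auction.\footnote{This is the convention in Pai and Resnick's proof. Their model section instead has every owner run an optimal auction. Lemma~\ref{lem:opt} in the appendix shows that our results hold under that reading too.}

Let $p_i$ be Builder $i$'s expected Period 2 payoff as owner, and $p_0$ a non-builder's. Let $s^i_j$ and $s^i_0$ be Builder $i$'s expected surplus when the owner is Builder $j$ and a non-builder, respectively. Period 1 bids are truthful: non-builders bid $p_0$, and Builder $i$ bids its maximum willingness to pay,
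\[
b_i=p_i-\min\{s^i_j,\,s^i_0\}.
\]
An \emph{equilibrium} is a subgame-perfect equilibrium of this form. We identify strategies that differ only at a probability-zero set of values.

\section{Results}

Let $L_i$ be the deadweight loss when Builder $i$ owns the right: the expected gap between $\max\{v_1,v_2\}$ and the value of the eventual proposer.

\begin{theorem}\label{thm:main}
Under the maintained assumptions:
\begin{enumerate}
\item[(a)] There is a unique equilibrium. In it, both builders outbid every non-builder, and $b_1-b_2=L_2-L_1$.
\item[(b)] If \textup{(LR)} holds, then $L_1<L_2$, so Builder 1 always wins in Period 1.
\end{enumerate}
\end{theorem}

\begin{proof}
We work backward from the resale.

\medskip\noindent\textbf{Period 2.} Suppose Builder $i$ owns the right and has value $x<1$. It chooses a price $y$ to maximize $(y-x)(1-F_j(y))$. The maximum is attained in $(x,1)$, where the derivative has the sign of the strictly decreasing function $1-(y-x)h_j(y)$. So the optimal price $r_j(x)>x$ is the unique zero of that function. Surplus is lost exactly when the buyer's value lies between $x$ and $r_j(x)$. Hence
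\begin{equation}\label{eq:loss}
\begin{gathered}
L_i=\iint_{D_j}(y-x)\,f_i(x)f_j(y)\,dx\,dy,\\
\text{where } D_j=\{(x,y): 0<x<y<1,\ (y-x)h_j(y)<1\}.
\end{gathered}
\end{equation}

\noindent\textbf{Period 1.} An owning builder charges more than its own value, and is always free to keep the right. Since $p_0=\E\min\{v_1,v_2\}$, these two facts give
\begin{equation}\label{eq:outside}
s^i_j<\E(v_i-v_j)^+=s^i_0
\qquad\text{and}\qquad
p_i\ge \E v_i=p_0+s^i_0.
\end{equation}
Thus $b_i=p_i-s^i_j>p_0$. The builders' payoffs sum to $p_i+s^j_i=\E\max\{v_1,v_2\}-L_i$, so
\[
b_1-b_2=(p_1+s^2_1)-(p_2+s^1_2)=L_2-L_1.
\]
Prices and bids are now uniquely determined. The bids are also best responses: Builder $i$ earns $p_i-b_j$ by winning and $s^i_j=p_i-b_i$ by losing, while a non-builder could win only by paying more than $p_0$. This proves (a).

\medskip\noindent\textbf{Comparing the losses.} Condition (LR) says that
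\begin{equation}\label{eq:lr}
f_1(x)f_2(y)\le f_2(x)f_1(y)\qquad\text{for }0<x<y<1.
\end{equation}
Integrating over $y\in(x,1)$ gives $h_1(x)\le h_2(x)$, so $D_2\subseteq D_1$. Therefore
\[
L_1=\iint_{D_2}(y-x)f_1(x)f_2(y)\,dx\,dy\ \le\ \iint_{D_1}(y-x)f_2(x)f_1(y)\,dx\,dy=L_2.
\]
If $L_1=L_2$, then by continuity \eqref{eq:lr} is an equality throughout the open set $D_2$. This set contains all pairs $x<y$ sufficiently near any given point of $(0,1)$. So $f_1/f_2$ is locally constant, hence constant, contradicting $F_1\ne F_2$.
\end{proof}

In part (b), condition (LR) cannot be replaced by (HR).

\begin{theorem}\label{thm:counter}
There are distributions satisfying the maintained assumptions and \textup{(HR)} for which Builder 2 always wins in Period 1. They can be chosen with $h_1<h_2$ everywhere on $[0,1)$.
\end{theorem}

The two examples of Section~\ref{sec:examples} prove this theorem. First we record what winning means for block production. The benchmark is MEV-Boost, a just-in-time auction in which the builder with the higher value proposes.

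\begin{corollary}\label{cor:share}
Under the maintained assumptions, a builder who always wins in Period 1 proposes with strictly higher probability than under MEV-Boost. Under \textup{(LR)}, this builder is Builder 1.
\end{corollary}

\begin{proof}
As owner, Builder $i$ proposes whenever $v_i>v_j$, and also when $(v_i,v_j)\in D_j$. The second event is disjoint from the first and has positive probability. The last claim is Theorem~\ref{thm:main}(b).
\end{proof}

\section{Numerical Examples}\label{sec:examples}

Both examples can be checked by hand. The first has weak hazard rate dominance, and the second makes it strict.

\subsection*{Example 1}
Start with two uniform builders. Every resale price is then at least $1/2$, so a buyer whose value is just below $1/2$ never trades. We strengthen Builder 1 by moving a little probability from just below $1/2$ and spreading it evenly over $[1/2,1]$. This leaves all prices unchanged and lets Builder 2, as owner, complete sales that it previously missed.

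Formally, take a non-decreasing $C^2$ function $G$ on $[0,1]$ with
\[
G=0\text{ on }[0,\tfrac{9}{20}],\qquad G=c\text{ on }[\tfrac12,1],\qquad G''\le1,
\]
for some constant $c>0$. Any smooth step across $[\frac9{20},\frac12]$ will do once it is scaled down. Set
\[
1-F_1(v)=(1-v)\bigl(1+G(v)\bigr),\qquad 1-F_2(v)=1-v.
\]

\emph{The assumptions hold.} We have
\[
h_1=\frac1{1-v}-\frac{G'}{1+G}\le h_2,
\qquad
h_1'=\frac1{(1-v)^2}-\frac{G''}{1+G}+\Bigl(\frac{G'}{1+G}\Bigr)^2\ge0.
\]
In particular $h_1\ge h_1(0)=1$, so $F_1$ increases strictly from $0$ to $1$. Its density $f_1=1-\bigl((1-v)G\bigr)'$ is continuous. The maintained assumptions and (HR) are therefore satisfied.

\emph{Builder 2 wins.} Both hazard rates equal $1/(1-v)$ on $[\frac12,1)$, so
\[
r_1(x)=r_2(x)=\frac{1+x}{2}.
\]
Fix $v_1=v$. If Builder 1 is the owner, an efficient sale is missed when $v<v_2<(1+v)/2$. If Builder 2 is the owner, one is missed when $(2v-1)^+<v_2<v$. Integrating $|v-v_2|$ over these two intervals gives $L_2-L_1=\E K(v_1)$, where
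\[
K(v)=\tfrac12\min\{v,1-v\}^2-\tfrac18(1-v)^2.
\]
Now $\int_0^1K=\frac1{24}-\frac1{24}=0$, and $(1-v)G$ vanishes at both endpoints. Integration by parts yields
\begin{align*}
L_2-L_1&=\int_0^1K'(v)(1-v)G(v)\,dv\\
&=\int_{9/20}^{1/2}\frac{(1+3v)(1-v)}4\,G(v)\,dv-\frac{3c}4\int_{1/2}^1(1-v)^2\,dv\\
&\le\frac c{60}-\frac c{32}<0,
\end{align*}
where we used $0\le G\le c$ and $(1+3v)(1-v)\le\frac43$. By Theorem~\ref{thm:main}(a), $b_2>b_1>p_0$.

The gap between the bids is small, but it decides every auction. Builder 1 proposes with probability $\E v_1>\frac12$ under MEV-Boost. Under the Execution Auction it does so with probability $(1+c)/4$, which is about one quarter because $G''\le 1$ forces $c\le\frac1{800}$. The example therefore also refutes Corollary~1 of \citet{PR}, by which Builder 1's share should rise.

It locates the error in their Lemma~1 as well. The proof of that lemma uses a function $g_3$, equal to $v_1-v_2$ on the set $\{v_2\le r_2(v_1),\ v_1\le r_2(v_2)\}$ and zero elsewhere, and infers from symmetry that $\E g_3=0$. The set is symmetric, but the density $f_1(v_1)f_2(v_2)$ is not. In this example $\E g_3=L_2-L_1<0$.

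\subsection*{Example 2}
Keep $F_1$, and let $1-F_2(v)=(1-v)^{1+\eta}$ with $\eta>0$. Then $h_2(v)=(1+\eta)/(1-v)$ is increasing and strictly exceeds $h_1$ on $[0,1)$. As $\eta\to0$, the continuous density $f_2(v)=(1+\eta)(1-v)^\eta$ stays bounded and tends to $1$ on $[0,1)$, while
\[
r_2(x)=\frac{1+(1+\eta)x}{2+\eta}\longrightarrow\frac{1+x}2.
\]
By dominated convergence in \eqref{eq:loss}, both losses tend to their values in Example 1. So $L_2<L_1$ for small $\eta$, and Builder 2 still wins. This completes the proof of Theorem~\ref{thm:counter}.\qed

\section{Implications and Conclusions}\label{sec:implications}

Within the two-builder model, Pai and Resnick's concern about centralization survives, and it needs no ranking of the builders. Unless $L_1=L_2$, the same builder wins every Execution Auction and proposes more blocks than it would under MEV-Boost.

A ranking is needed only to say which builder this is. The hazard rate order determines who is quoted the higher resale price. The winner also depends on how likely each builder is to be priced out of a valuable trade, and the likelihood ratio order controls both. The conclusion that Execution Auctions entrench the \emph{stronger} builder is thus valid under (LR). For other distributions satisfying the maintained assumptions, the winner is found by comparing the two integrals in \eqref{eq:loss}.

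\appendix
\section{Optimal Resale by a Non-Builder}

The non-builder's resale format entered our proofs only through the two inequalities $s^i_j<s^i_0$ and $p_i\ge p_0+s^i_0$ in \eqref{eq:outside}.

\begin{lemma}\label{lem:opt}
Under the maintained assumptions, both inequalities also hold when a non-builder resells by the optimal auction.
\end{lemma}

\begin{proof}
The virtual value $\phi_i(v)=v-1/h_i(v)$ is strictly increasing on $(0,1)$, and $\phi_i(r_i(x))=x$, so $r_i$ is strictly increasing too. With increasing virtual values, the optimal auction sells to the bidder with the highest virtual value if it is positive, and charges that bidder its threshold value for winning \citep{Mye}. Builder $i$ therefore faces the price
\[
t_i(v_j)=r_i\bigl(\phi_j(v_j)^+\bigr).
\]
For $v_j\in(0,1)$ we have $\phi_j(v_j)^+<v_j$, so $t_i(v_j)<r_i(v_j)<1$. Hence $s^i_0>s^i_j$.

As owner, Builder $i$ could post the price $t_j(v_i)$. It would receive $t_j(v_i)$ when Builder $j$ buys and $v_i$ otherwise. In the non-builder's auction, the non-builder and Builder $i$ together receive $t_j(v_i)$ in the first event and at most $v_i$ in the second. Hence $p_i\ge p_0+s^i_0$.
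\end{proof}

\end{document}
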